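# Depth Separation on Alternating Points by Deleting the First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abernethy, Kulesza, and Telgarsky exhibited $2^k+1$ labeled points which a ReLU network of width 2 and depth $2k$ classifies perfectly, but on which a shallow network errs a sixth of the time unless it is exponentially wide. Existing proofs count the affine pieces of the shallow network, pass from pieces to threshold crossings, and pass from crossings to mistakes. This note replaces those stages with one induction on the error bound itself: cut the data into runs on which the first layer is affine, delete that layer, and add up the mistakes. The hypotheses are unchanged, the constant $1/6$ becomes $1/4$, and connections may skip layers. In this larger class of networks, the bound proved by the induction is attained exactly.

## 1 Overview

The networks in this note take a real input $x$ and are arranged in layers. Each node applies a function $\sigma:\mathbb R\to\mathbb R$ to an affine combination of its inputs, which are $x$ in the first layer and the values of the preceding layer thereafter. One node of the last layer supplies the output. Following [1], write $\mathcal N(\sigma;m,l)$ for the functions computed with $l$ layers of at most $m$ nodes, and $\sigma_{\mathrm R}(z):=\max\{0,z\}$ for the ReLU.

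A function $g$ predicts the label $\tilde g(x):=\mathbb 1[g(x)\ge 1/2]$, and it makes a *mistake* on an example $(x,y)$ if $\tilde g(x)\ne y$. Its classification error $\mathcal R_{\mathrm z}(g)$ is the fraction of examples on which this happens.

Call $\sigma$ *$t$-sawtooth* if $\mathbb R$ splits into at most $t$ intervals, its *pieces*, on each of which $\sigma$ is affine. Continuity is not assumed. The following is the main theorem of [1] (Theorem 1.1 there), with $1/4$ in place of $1/6$.

**Theorem 1.1** (Representation result)**.** *For each positive integer $k$ there are $2^k+1$ labeled points with the following property. Whenever positive integers $m,t,l$ satisfy $mt\le 2^{(k-2)/l}$ and $\sigma$ is $t$-sawtooth,*

$$\min_{f\in\mathcal N(\sigma_{\mathrm R};2,2k)}\mathcal R_{\mathrm z}(f)=0\qquad\text{and}\qquad\min_{g\in\mathcal N(\sigma;m,l)}\mathcal R_{\mathrm z}(g)>\frac14 .$$

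*The first minimum is attained by the $k$-fold iterate of a fixed network with 3 nodes in 2 layers.*

The points and the deep network are those of [1, 2]. The contribution here is the proof of the lower bound. (The companion result of [1] on layer-wise training is a separate statement and is not treated.)

The closest earlier proofs, in [1] and in Telgarsky's papers [2, 3], go through a bound on the number of pieces of the function that a network computes. The quickest standard way to such a bound is to refine a partition of the input space layer by layer, as in Raghu et al. [4]; see also [5] for general piecewise affine activations. The elementary depth separation of Amrami and Goldberg [6] counts regions too, and it rules out only exact classification, for a different problem.

The proof below instead restricts the input until a layer can be removed, as in Håstad's lower bound for parity [7]. Safran [8] uses such an induction for exact computation of the maximum: he finds one subdomain on which the first ReLU layer is affine, and absorbs that layer into the second. A related reduction for depth three appears in [9]. The observation here is that for alternating points *every* subdomain can be kept. Each is a smaller instance of the same problem and their mistakes add, so the induction yields a constant error rate directly.

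Section 2 states the two bounds and compares the argument with the earlier ones. Complete proofs are in the appendices and use no outside results.

## 2 Representation results

Call a sequence of examples *alternating* if its inputs increase and neighboring labels differ. A *run* is a stretch of consecutive examples, and is therefore alternating as well. The data set in Theorem 1.1 is the *$k$-ap* of [1]:

$$x_i:=i2^{-k},\qquad y_i:=i\bmod 2,\qquad i=0,1,\dots,2^k .$$

The lower bound is most easily proved for a larger class $\mathcal N^+(\sigma;m,l)\supseteq\mathcal N(\sigma;m,l)$. There are still $l$ layers of at most $m$ nodes, but a node may apply $\sigma$ to any affine function of $x$ and the nodes of earlier layers, and the output may be any affine function of $x$ and all the nodes. In particular, $\mathcal N^+(\sigma;m,0)$ consists of the affine functions of $x$.

**Lemma 2.1.** *Let $\sigma$ be $t$-sawtooth, and set $b:=m(t-1)+1$. On any alternating sequence of $n$ examples, every $g\in\mathcal N^+(\sigma;m,l)$ makes at least $n/2-b^l$ mistakes.*

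The reason is that the data can be cut into at most $b$ runs, on each of which $g$ agrees with a network having one layer fewer. So a layer multiplies the possible advantage over guessing by at most $b$.

The factor $b$ is the one familiar from region counting, and unrolling the induction would group the examples by activation pattern. The saving is that this structure never has to be built or analyzed.

- **No structure theorem for deep networks is needed.** There are no rules for sums and compositions of sawtooth functions, as in [1, 2], and no partition carried through the layers, as in [4, 6]. Only first-layer nodes are ever examined.
- **No lemmas convert pieces to crossings and crossings to mistakes.** Labels are compared with predictions only for a single affine function.
- **Jumps of $\sigma$ need no attention.** Cuts fall between examples, so it does not matter which ends of a piece are closed. In [3], merging partitions with arbitrary endpoint conventions takes a separate lemma.

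The direct route also removes a difficulty with constants. For an $s$-sawtooth function, Lemma 2.1 of [1] asserts error at least $(n-2s)/(3n)$, but the argument given there yields $(n-4s)/(3n)$, which is the form stated in [2]. At the value $s=2^{k-2}$ required by the theorem, the latter is only $1/(3n)$. That argument can be repaired by noting, as in [3], that a constant prediction errs on at least $(r-1)/2$ of $r$ alternating examples. This fact is also the base case below.

For the upper bound, take the three-node *mirror map* of [1, 2],

$$f_{\mathrm m}(x):=\sigma_{\mathrm R}\big(2\sigma_{\mathrm R}(x)-4\sigma_{\mathrm R}(x-1/2)\big),$$

whose $k$-fold iterate $f_{\mathrm m}^k$ lies in $\mathcal N(\sigma_{\mathrm R};2,2k)$.

**Lemma 2.2.** *Every example of the $k$-ap satisfies $f_{\mathrm m}^k(x_i)=y_i$.*

The proof uses the classical fact that the tent map is doubling modulo 2, up to sign. It needs no description of the graph of $f_{\mathrm m}^k$.

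Lastly, the short argument for Lemma 2.1 loses nothing in the generality in which it is stated. The following fact is not needed for Theorem 1.1.

**Proposition 2.3.** *For all positive integers $m,t,l,n$, there are a $t$-sawtooth $\sigma$ and a function $g\in\mathcal N^+(\sigma;m,l)$ making exactly $\max\{0,\lceil n/2\rceil-b^l\}$ mistakes on the examples $(i,\,i\bmod 2)$, $0\le i<n$, where $b:=m(t-1)+1$.*

The construction, in Appendix B, is a form of the digit extraction of [10]; see also [11] for threshold networks with skip connections.

## A Proof of Theorem 1.1

### A.1 Proof of lower bound

*Proof of Lemma 2.1.* Induct on $l$, for all alternating sequences at once.

If $l=0$, then $g$ is affine, so the examples split into at most two runs on which $\tilde g$ is constant. Each label occurs at least $(r-1)/2$ times in a run of length $r$, so there are at least $n/2-1$ mistakes.

Let $l\ge1$, and scan the examples from left to right. The argument $w_0+wx$ of a first-layer node moves monotonically, so it passes from one piece of $\sigma$ to another at most $t-1$ times. Cut between two neighboring examples whenever this happens for some first-layer node. There are at most $m(t-1)$ cuts, leaving runs of lengths $n_1,\dots,n_s$ with $s\le b$.

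On any one run, each first-layer node agrees with an affine function of $x$. Substitute these functions for the nodes wherever they are used. This deletes the first layer and leaves a member of $\mathcal N^+(\sigma;m,l-1)$ that agrees with $g$ on the run. By the inductive hypothesis for each run, the number of mistakes of $g$ is at least

$$\sum_{j=1}^{s}\Big(\frac{n_j}{2}-b^{\,l-1}\Big)\ \ge\ \frac n2-b^{\,l}.\qquad\square$$

### A.2 Proof of upper bound

*Proof of Lemma 2.2.* For $x\in[0,1]$, the value $f_{\mathrm m}(x)=\min\{2x,\,2-2x\}$ lies in $[0,1]$ and is congruent to $\pm2x$ modulo 2. Doubling and negation preserve congruence modulo 2, so $f_{\mathrm m}^k(x_i)\equiv\pm2^kx_i=\pm i\equiv y_i\pmod 2$. Both $f_{\mathrm m}^k(x_i)$ and $y_i$ lie in $[0,1]$, so they are equal. $\square$

### A.3 Proof of Theorem 1.1

*Proof of Theorem 1.1.* Use the $k$-ap, with $n=2^k+1$. Lemma 2.2 supplies the perfect classifier, in the required iterated form. Since $b^l\le(mt)^l\le2^{k-2}<n/4$, Lemma 2.1 shows that every $g\in\mathcal N(\sigma;m,l)$ makes more than $n/4$ mistakes. $\square$

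## B Proof of Proposition 2.3

*Proof.* Take the $t$-sawtooth staircase $\sigma(z):=\sum_{a=1}^{t-1}\mathbb 1[z\ge a]$. A sum of $m$ nodes computes

$$D(z):=\sum_{c=0}^{m-1}\sigma\big(z-c(t-1)\big)=\sum_{a=1}^{b-1}\mathbb 1[z\ge a],$$

which equals $\lfloor z\rfloor$ on $[0,b)$ and $b-1$ on $[b,\infty)$. Put $q_j:=2b^{\,l-j}$ for $0\le j\le l$, and define

$$r_0:=x,\qquad r_j:=r_{j-1}-q_j\,D(r_{j-1}/q_j)\quad(1\le j\le l).$$

Each step uses one layer, so $g:=r_l$ belongs to $\mathcal N^+(\sigma;m,l)$.

If $0\le r_{j-1}<q_{j-1}$, then $r_j$ is the remainder of $r_{j-1}$ modulo $q_j$. If $r_{j-1}\ge q_{j-1}$, then $r_j\ge q_{j-1}-(b-1)q_j=q_j$. As every $q_j$ is even and $q_l=2$, it follows that $g(i)=i\bmod 2$ for integers $0\le i<2b^l$, while $g(i)\ge2$ for $i\ge2b^l$. The mistakes are therefore exactly the even $i$ with $2b^l\le i<n$, and there are $\max\{0,\lceil n/2\rceil-b^l\}$ of these. $\square$
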